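# Peak Memory versus Terminal Bits in Noisy Random Access: A Squared-Logarithm Law and a Workspace Staircase for Fixed-Order Encoders

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

**Classification:** asymptotic theory with complete proofs. The results concern independent fair bits, each read once in an order fixed in advance. Computation and immutable code are unrestricted.

## Abstract

An encoder reads one noisy copy of each of $d$ independent fair bits, in a fixed order. It must finish with $b=\lfloor Rd\rfloor$ bits, from which a uniformly chosen coordinate is predicted; $R\in(0,1)$ is fixed. Offline, the optimal risk misses the rate–distortion limit by the equivalent of about $\frac12\log d$ bits. We ask what is lost when the encoder may never hold more than $b+s$ bits. For equal symmetric noise, and uniformly in $0\le s\le d$, the loss is

$$\frac{\log^2d-\log^2(s+1)}{4\log\frac1{1-R}}+O(\log d\,\log\log d).$$

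With linear workspace $s=\lfloor\sigma d\rfloor$, for fixed $\sigma>0$, it is $\frac m2\log d+O(\log\log d)$ for an explicit integer $m$. If $s=0$ and finitely many noise classes of linear size are read one after another, the leading term is smallest when the cleanest class comes last. The converses allow arbitrary state updates. They rest on a one-block inequality: forgetting a fixed fraction of an $n$-bit block costs about $\frac12\log n$ bits, even when its reconstruction is chosen later.

## 1 The question and the known baselines

The note [11] distinguishes the memory left after encoding from the memory used during encoding. Its Theorem 9.1 separates the two for three coordinates and one terminal bit: two persistent states give distortion $7/24$, while three give the offline optimum $1/4$. We ask how large this penalty is in high dimension. How well can a stream be compressed inside the register that will hold the result, and what does extra workspace buy?

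The offline baseline is classical. Average-case random access coding is quantization of the Hamming cube [6, Theorem 5]. Its fixed-rate redundancy is asymptotically $\frac12\log d$ bits; see Pilc [8] and Zhang, Yang and Wei [14]. Half-logarithmic terms also govern nonsingular channel simulation [3, 10] and lossy coding under other distortion constraints [2]. None of these results restricts the encoder's workspace.

Memory restrictions have been studied at other scales. Tian [12] shows that a peak-state budget suffices to reach the first-order rate–distortion limit for uniform symbols. Wu, Wang and Deng [13] separate working memory from terminal memory in mean estimation. Gagie [4] trades memory against redundancy in universal lossless compression. We know of no earlier determination of the second-order term for lossy coding under a peak-memory constraint. Theorems 7.1, 7.2 and 8.1 give it for this model.

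The construction is simple: fill the free memory with raw readings, compress them, and repeat. The difficulty is the converse. A general encoder need not work in blocks, and any reconstructed coordinate may depend on the last reading. Block converses therefore cannot just be added; an offline code pays its half logarithm only once. Theorem 5.1 charges the encoder for forgetting readings, whether or not it has committed to their reconstruction, and these charges do add.

Two ingredients are borrowed. Comparing a code with its ideal backward channel is standard; see Schieler and Cuff [5]. Revealing a few random coordinates to control posterior marginals is the pinning method of Montanari [7] and Raghavendra and Tan [9]. Anticoncentration of noise-smoothed log densities is also the subject of Eldan and Lee [1], although the elementary estimate needed here is proved directly.

## 2 Streaming contract and resource accounting

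Logarithms are binary and $h_2$ is binary entropy. Fix $R\in(0,1)$, and define $\delta\in(0,1/2)$, $\beta$ and $\Gamma$ by

$$h_2(\delta)=1-R,\qquad \beta=\log\frac{1-\delta}{\delta},\qquad \Gamma=\log\frac1{1-R}.$$

Implied constants depend only on $R$ unless stated otherwise.

The mechanism $\Theta$ is uniform on $\{\pm1\}^d$. The reading $Y_j$ is $\Theta_j$ flipped independently with probability $p\in[0,1/2)$, so $Y$ is uniform. Put $b=\lfloor Rd\rfloor$. From a fixed initial state, the encoder computes

$$S_t=\varphi_t(S_{t-1},Y_t)\in[2^{b+s}],\qquad Z=g(S_d)\in[2^b].$$

The decoder forms $C=c(Z)\in\{\pm1\}^d$ and answers a late uniform query $j$ with $C_j$.

| Resource | Contract |
|---|---|
| Readings | One per coordinate, in a prescribed order |
| Peak memory | $b+s$ bits between consecutive readings |
| Terminal memory | $b$ bits |
| Clock | External; updates may depend on $t$ |
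| Code and computation | Arbitrary maps $\varphi_t,g,c$ |
| Randomness | Allowed, but some fixed seed does at least as well |

*Table 1: The streaming machine of [11, Section 9], with width $2^{b+s}$ and $b$ terminal bits.*

We may thus assume that all maps are deterministic. Define the *redundancy* of a code by

$$K=\beta\big(\mathbb E\,d_{\rm H}(Y,C)-\delta d\big),$$

and let $K_d^*(s)$ be its minimum. As in [11, Theorem 3.1], we have $\mathbb P(\Theta_j\ne C_j\mid Y)=p+(1-2p)\mathbf 1\{Y_j\ne C_j\}$. The optimal Bayes risk is therefore exactly

$$p+(1-2p)\Big(\delta+\frac{K_d^*(s)}{\beta d}\Big).\tag{1}$$

Since $\delta$ has slope $-1/\beta$ as a function of $R$, the quantity $K$ expresses excess risk in units of terminal bits.

## 3 Exact reduction to a divergence budget

Let $Q(y\mid c)$ be the memoryless binary symmetric channel with crossover $\delta$, on words of any length. For an interval $I=(t,t']$, put

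$$\kappa(t,t']=\mathbb E\log\frac{P(Y_I\mid Y_{\le t},Z)}{Q(Y_I\mid C_I)},$$

where $P$ is the actual law. This is a conditional relative entropy, so it is nonnegative. By the chain rule it is additive over adjacent intervals.

**Proposition 3.1 (Redundancy identity; standard).** *Every code satisfies*

$$K=\big(Rd-H(Z)\big)+\kappa(0,d],\tag{2}$$

*and both terms are nonnegative.*

*Proof.* We have $H(Y\mid Z)=d-H(Z)$ and $-\mathbb E\log Q(Y\mid C)=d\,h_2(\delta)+K$. Subtract the first equation from the second, and note that $H(Z)\le b\le Rd$. □

We also use three standard inequalities. For laws $P\ll Q$ on a finite set and any event $G$,

$$\mathbb E_P\Big|\log\frac PQ\Big|\le D(P\|Q)+2,\tag{3}$$

$$D(P\|Q)\ge P(G)\log\frac1{Q(G)}-1.\tag{4}$$

For laws on $\{\pm1\}$ with means $\mu$ and $\nu$, Pinsker's inequality gives

$$(\mu-\nu)^2\le2D(P\|Q).\tag{5}$$

## 4 A construction with shrinking blocks

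**Lemma 4.1 (One block; classical).** *For each $n\ge1$, some codebook of at most $2^{\lfloor Rn\rfloor}$ words has mean distance at most $\delta n+(\log n)/(2\beta)+O(1)$ from a uniform $n$-bit word.*

*Proof.* We may assume $n$ is large. Choose the words independently and uniformly, and put $a_r=2^{\lfloor Rn\rfloor-n}\binom nr$. The nearest word is farther than $r$ with probability at most $e^{-a_r}$.

For $r=\delta n+x$ with $x=O(\log n)$, Stirling's formula gives $\log a_r=\beta x-\frac12\log n+O(1)$. Thus $a_{r_0}$ is bounded below by a positive constant at $r_0=\lceil\delta n+(\log n)/(2\beta)\rceil$.

Fix $\delta'\in(\delta,1/2)$. While $r+1\le\delta'n$, we have $a_{r+1}/a_r\ge(1-\delta')/\delta'>1$. The tail probabilities for $r_0\le r\le\delta'n$ therefore sum to $O(1)$. Larger radii contribute at most $n\exp(-a_{\lfloor\delta'n\rfloor})=o(1)$. Some codebook does at least as well as the average. □

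**Proposition 4.2 (Fill and compress).** *Put $k_0=d$. While $k_{i-1}\ge2/R$, define*

$$n_i=\min\{k_{i-1},\ \lfloor Rk_{i-1}\rfloor+s\},\qquad k_i=k_{i-1}-n_i.\tag{6}$$

*Then $K_d^*(s)\le\sum_i\big(\frac12\log n_i+O(1)\big)+O(1)$.*

*Proof.* Store the next $n_i$ readings, then replace them by the index of a nearest word in the codebook of Lemma 4.1. Earlier indices occupy at most $R(d-k_{i-1})$ bits. The memory in use is thus an integer at most $Rd+s$, hence at most $b+s$. The final indices occupy at most $b$ bits. Fewer than $2/R$ coordinates remain, and we predict them arbitrarily. Adding the distortions gives the bound. □

## 5 The cost of forgetting within one block

In the next theorem, $S$ represents what an encoder remembers about a block. The reconstruction may be a random function of $S$. In the application, that randomness comes from later readings.

**Theorem 5.1 (Forgetting inequality).** *There is a constant $A=A(\delta)$ with the following property. Let $n\ge4$ and $0<\varepsilon\le1$. Let $X$ be uniform on $\{\pm1\}^n$, and let $S$ be the cell containing $X$ in a fixed partition of the cube. Suppose $C\in\{\pm1\}^n$ is conditionally independent of $X$ given $S$. With $\pi=P(|S|\ge2^{\varepsilon n})$,*

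$$\boxed{\ \mathbb E\log\frac{P(X\mid C)}{Q(X\mid C)}\ \ge\ \frac\pi2\log n-A\log\frac{\log n}{\varepsilon}.\ }\tag{7}$$

*Proof.* Extend $Q$ to a joint law by giving $C$ its $P$-marginal. The left side of (7) is then $\kappa=D(P\|Q)$. Put

$$\theta=1-2\delta,\qquad \ell=\log n,\qquad \gamma=\varepsilon^2/32,\qquad M=\lceil\ell^2/\gamma\rceil.$$

We may assume $\kappa\le\ell$. We may also assume $\varepsilon n\ge2\ell$, since otherwise the right side of (7) is negative for $A\ge1$. We will find an event whose $P$-probability is at least about $\pi$ and whose $Q$-probability is at most about $n^{-1/2}$.

*Step 1: align the posterior means.* Under both laws, draw uniform indices $J_1,\dots,J_M\in[n]$, independently of each other and of $(X,C)$. Let $U_i=(J_a,C_{J_a})_{a\le i}$. The divergences $D(P_{X,U_i}\|Q_{X,U_i})$ are nondecreasing in $i$ and lie in $[0,\kappa]$. For some $0\le i<M$, the increment from $i$ to $i+1$ is therefore at most $\kappa/M$. Fix this $i$, write $U=U_i$, and define

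$$\mu_j=\mathbb E_P[C_j\mid X,U],\qquad \nu_j=\mathbb E_Q[C_j\mid X,U].$$

The chain rule and (5) give

$$\frac1n\sum_j\mathbb E_P(\mu_j-\nu_j)^2\le\frac{2\ell}M.\tag{8}$$

Under $P$, the pair $(C,U)$ is conditionally independent of $X$ given $S$. Hence $\mu$ is a function of $(S,U)$, and $X$ is uniform on $S$ given $(S,U)$.

*Step 2: large cells produce many discordant coordinates.* Call $j$ *discordant* if $X_j\nu_j\le\theta/2$. Let $r=r(X,U)$ count these coordinates, and let $r'$ count those with $|\mu_j-\nu_j|>\theta/2$. By (8) and Markov's inequality,

$$P(r'>\gamma n)\le\frac{8\ell}{\theta^2\gamma M}\le\frac8{\theta^2\ell}.$$

A coordinate counted by neither has $X_j\mu_j>0$. So $X$ is within distance $r+r'$ of the word $\operatorname{sign}\mu$, where we set $\operatorname{sign}0=1$. That word is determined by $(S,U)$.

Since $h_2(x)\le2\sqrt x$, a ball of radius $2\gamma n$ has at most $2^{nh_2(2\gamma)}\le2^{\varepsilon n/2}$ points. It covers at most a fraction $2^{-\varepsilon n/2}\le1/n$ of any cell with $|S|\ge2^{\varepsilon n}$. Consequently

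$$P(r\ge\gamma n)\ge\pi-\frac1n-\frac8{\theta^2\ell}.\tag{9}$$

*Step 3: under $P$, a log density lies in a short window.* Define $f_u(x)=2^nQ(X=x\mid U=u)$. Then

$$\log f_U(X)=\log\big(2^nP(X\mid U)\big)-\log\frac{P(X\mid U)}{Q(X\mid U)}.$$

Both terms are log likelihood ratios of $P_{X,U}$ against another law. The first has mean $I(X;U)\le M$, because the indices are independent of $X$. The second has mean at most $\kappa$, because $P_U=Q_U$. By (3), $\mathbb E_P|\log f_U(X)|\le M+\ell+4$. Put $L=\ell(M+\ell+4)$ and

$$G=\{r\ge\gamma n,\ |\log f_U(X)|\le L\}.$$

Markov's inequality and (9) give

$$P(G)\ge\pi-O(1/\ell).\tag{10}$$

*Step 4: under $Q$, the same event is rare.* Fix $u$, write $f=f_u$, and let $x^j$ be $x$ with coordinate $j$ flipped. Since $Q(x\mid c)=2^{-n}\prod_j(1+\theta x_jc_j)$,

$$\frac{f(x^j)}{f(x)}=\mathbb E_Q\Big[\frac{1-\theta x_jC_j}{1+\theta x_jC_j}\ \Big|\ X=x,U=u\Big]=1+\frac{2\theta(\theta-x_j\nu_j)}{1-\theta^2}.\tag{11}$$

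Under $Q(\cdot\mid u)$, the products $X_jC_j$ are independent, with mean $\theta$ and variance $1-\theta^2$. Sum (11) over $j$, then apply Jensen's inequality and Cauchy–Schwarz:

$$2^{-n}\sum_x\Big|\sum_j\big(f(x^j)-f(x)\big)\Big|\le\frac{2\theta}{1-\theta^2}\,\mathbb E_Q\Big[\Big|\sum_j(\theta-X_jC_j)\Big|\ \Big|\ u\Big]\le\frac{2\theta\sqrt n}{\sqrt{1-\theta^2}}.\tag{12}$$

Let $\psi$ be $\log f$ clipped to $[-L-1,L+1]$. Summation by parts gives

$$\mathcal E:=2^{-n}\sum_{x,j}\big(\psi(x^j)-\psi(x)\big)\big(f(x^j)-f(x)\big)=-2\cdot2^{-n}\sum_x\psi(x)\sum_j\big(f(x^j)-f(x)\big).$$

By (12), $\mathcal E\le4\theta(L+1)\sqrt{n/(1-\theta^2)}$.

Every summand defining $\mathcal E$ is nonnegative, because $\psi$ is a nondecreasing function of $f$. Suppose $(x,u)\in G$ and $j$ is discordant. Then (11) gives $f(x^j)\ge(1+\theta^2)f(x)$. Since $|\log f(x)|\le L$, it also gives $\psi(x^j)-\psi(x)\ge\log(1+\theta^2)\ge\theta^2$. There are at least $\gamma n$ such $j$, so $\mathcal E\ge\theta^4\gamma n\,Q(G\mid u)$. Compare the two bounds and average over $u$:

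$$Q(G)\le\frac{4(L+1)}{\theta^3\sqrt{1-\theta^2}\,\gamma\sqrt n}=O\Big(\frac{\ell^3}{\varepsilon^4\sqrt n}\Big).\tag{13}$$

Finally, $\kappa\ge D(P_{X,U}\|Q_{X,U})$. Substituting (10) and (13) into (4) proves (7). □

Some forgetting is necessary for this conclusion. If every cell is a singleton, $C$ can be a noisy copy of $X$ with crossover $\delta$, and the left side of (7) is zero.

## 6 Limited peak memory forces forgetting

A late block may be much shorter than the register, so counting states does not show that its readings are forgotten. We must show that a good code has already spent most of its register on the past.

**Lemma 6.1 (Available memory).** *Consider a code of redundancy $K$. Let $0\le t<t'\le d$, $k=d-t$ and $V=Y_{\le t}$. Let $S$ be a function of $Y_{\le t'}$ with at most $2^{b+s'}$ values, such that $Z$ is a function of $(S,Y_{>t'})$. For $0<\eta<1$, with probability at least $1-3\eta$,*

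$$\log\frac1{P(S\mid V)}\le Rk+s'+\log\frac1\eta+\frac{K+4}\eta+\beta\sqrt{\frac{(K+1)k}\eta}.\tag{14}$$

*Proof.* The suffix $Y_{>t'}$ is independent of $(V,S)$, so $Z$ is conditionally independent of $V$ given $S$. Summing over the values $a$ of $S$,

$$\mathbb E\,\frac{P(Z\mid V)}{P(Z)P(S\mid V)}\le\sum_a\sum_zP(z\mid a)\sum_vP(v\mid z)\le2^{b+s'}.$$

Thus, except with probability $\eta$,

$$\log\frac1{P(S\mid V)}\le s'+\log\frac1\eta+\big(b+\log P(Z)\big)+\log\frac1{P(Z\mid V)}.\tag{15}$$

Since $Z$ is a function of $Y$, we have $P(Y_{>t}\mid V,Z)=2^{-k}/P(Z\mid V)$. With $w=d_{\rm H}(Y_{>t},C_{>t})$, this gives

$$\log\frac1{P(Z\mid V)}=\Lambda+Rk-\beta(w-\delta k),\qquad \Lambda=\log\frac{P(Y_{>t}\mid V,Z)}{Q(Y_{>t}\mid C_{>t})}.\tag{16}$$

The variables $b+\log P(Z)$ and $\Lambda$ are log likelihood ratios, with means $b-H(Z)$ and $\kappa(t,d]$. By (2), these means sum to at most $K$. By (3), the sum of the two variables exceeds $(K+4)/\eta$ with probability at most $\eta$.

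Now keep the law of $(V,Z)$ but generate the suffix from $Q$. The divergence of the actual law from this one is $\kappa(t,d]\le K$. Under the new law, Hoeffding's inequality bounds the probability of $w\le\delta k-x$ by $e^{-2x^2/k}$. Inequality (4) therefore gives

$$P(w\le\delta k-x)\le(K+1)k/x^2.$$

Take $x=\sqrt{(K+1)k/\eta}$. Outside the three exceptional events, (15) and (16) give (14). □

From now on write $\lambda=\log d$.

**Proposition 6.2 (Charge for a long interval).** *Let $d$ be sufficiently large, and consider a streaming code with $K\le\lambda^3$. Suppose $k=d-t\ge\lambda^7$, and that either*

$$(R+2/\lambda)k+s\le n<k\qquad\text{or}\qquad n=k.$$

*Then $\kappa(t,t+n]\ge\frac12\log n-O(\log\lambda)$.*

*Proof.* Apply Lemma 6.1 with $t'=t+n$ and $\eta=1/\lambda$. Use $(S,s')=(S_{t+n},s)$ in the first case and $(S,s')=(Z,0)$ in the second. For large $d$, both cases have $n\ge(R+2/\lambda)k+s'$. The last three terms of (14) total $O(\lambda^4+\lambda^2\sqrt k)$, which is at most $k/\lambda$. Hence, with probability at least $1-3/\lambda$,

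$$2^nP(S\mid V)\ge2^{k/\lambda}\ge2^{n/\lambda}.\tag{17}$$

Condition on $V=v$ and put $I=(t,t+n]$. The block $Y_I$ is uniform, and the values of $S$ partition its cube into cells of size $2^nP(S\mid v)$. Given its cell, $Y_I$ is independent of $C_I$. Theorem 5.1 therefore applies with $\varepsilon=1/\lambda$. Its bound is affine in $\pi$, so averaging over $v$ and using (17) gives

$$\mathbb E\log\frac{P(Y_I\mid V,C_I)}{Q(Y_I\mid C_I)}\ge\frac{1-3/\lambda}2\log n-2A\log\lambda.$$

The left side is at most $\kappa(t,t+n]$, because $H(Y_I\mid V,Z)\le H(Y_I\mid V,C_I)$. Since $\log n\le\lambda$, the claim follows. □

## 7 Sharp separations between peak and terminal memory

**Theorem 7.1 (Squared-logarithm law).** *Under the contract of Section 2, for fixed $R\in(0,1)$ and uniformly over integers $0\le s\le d$,*

$$\boxed{\ K_d^*(s)=\frac{\log^2d-\log^2(s+1)}{4\log\frac1{1-R}}+O(\log d\,\log\log d).\ }\tag{18}$$

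*Proof.* Put $\lambda_s=\log(s+1)$. If $j\ge0$ is an integer with $j=(\lambda-\lambda_s)/\Gamma+O(\log\lambda)$, then

$$\frac12\sum_{0\le i<j}(\lambda-i\Gamma)=\frac{\lambda^2-\lambda_s^2}{4\Gamma}+O(\lambda\log\lambda).\tag{19}$$

*Upper bound.* In schedule (6), whenever $k_i>0$,

$$Rk_i+s-1\le(1-R)(Rk_{i-1}+s-1).$$

If block $i+1$ exists, then $k_i\ge2/R$, and so

$$s+1\le Rk_i+s-1\le2d(1-R)^i.$$

It follows that $i\le(\lambda-\lambda_s+1)/\Gamma$ and $\log n_{i+1}\le\lambda-i\Gamma+2$. Proposition 4.2 and (19) give the upper bound.

*Lower bound.* We may assume that $d$ is large and $K\le\lambda^3$. Put $R'=R+2/\lambda$ and define a second schedule:

$$k_0=d,\qquad n_i=\lceil R'k_{i-1}\rceil+s,\qquad k_i=k_{i-1}-n_i.\tag{20}$$

Induction gives $k_i\ge(1-R')^id-(s+1)/R$. For $i\le\lambda/\Gamma$, we have $(1-R')^i\ge c_0(1-R)^i$ with a constant $c_0\in(0,1]$.

Let $j$ be the largest nonnegative integer satisfying

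$$c_0\,2^{\lambda-j\Gamma}\ge2\max\{\lambda^7,(s+1)/R\},$$

or $j=0$ if there is none. In either case $j=(\lambda-\lambda_s)/\Gamma+O(\log\lambda)$. For $0\le i\le j$, we have $k_i\ge\frac12c_0\,2^{\lambda-i\Gamma}\ge\lambda^7$.

Proposition 6.2 thus applies to the disjoint intervals $(d-k_{i-1},d-k_i]$ for $1\le i\le j$. Their lengths satisfy $\log n_i\ge\lambda-(i-1)\Gamma-O(1)$. By (2) and additivity,

$$K\ge\frac12\sum_{0\le i<j}(\lambda-i\Gamma)-O(j\log\lambda).$$

Equation (19) finishes the proof. □

With no extra workspace, the offline redundancy is multiplied by a factor of order $\log d$. Workspace $s=\lfloor d^\alpha\rfloor$, with $0<\alpha<1$, removes only the fraction $\alpha^2$ of the leading term. For linear workspace the error term in (18) dominates, and the next theorem gives a finer answer.

**Theorem 7.2 (Workspace staircase).** *Under the same contract, fix $R\in(0,1)$ and $\sigma>0$. Let $m$ be the least positive integer such that*

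$$R+\sigma\ge\frac R{1-(1-R)^m}.$$

*Then, with an implied constant depending on $R$ and $\sigma$,*

$$\boxed{\ K_d^*(\lfloor\sigma d\rfloor)=\frac m2\log d+O(\log\log d).\ }$$

*Proof.* The recursion $x_0=1$, $x_i=(1-R)x_{i-1}-\sigma$ has solution

$$x_i=(1-R)^i(1+\sigma/R)-\sigma/R.$$

Thus $m$ is the first index with $x_m\le0$.

Schedule (6) has $k_i=x_id+O(1)$ for $i<m$, and $k_m=O(1)$. Proposition 4.2 gives redundancy at most $\frac m2\log d+O(1)$.

Schedule (20) has $k_i=(x_i+o(1))d$ for $i<m$. Its first $m-1$ intervals and the whole remaining suffix partition the stream into $m$ intervals of length $\Theta(d)$. If $K\le\lambda^3$, Proposition 6.2 charges each of them $\frac12\log d-O(\log\log d)$, and (2) adds the charges. If $K>\lambda^3$, the lower bound is immediate. □

| Peak bits per coordinate | Leading term of $K_d^*$ |
|---|---|
| at least $1$ | $\frac12\log d$ |
| in $[2/3,\,1)$ | $\log d$ |
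| in $[4/7,\,2/3)$ | $\frac32\log d$ |
| in $[8/15,\,4/7)$ | $2\log d$ |
| $1/2$, with $s=0$ | $\frac14\log^2d$ |

*Table 2: Optimal redundancy at terminal rate $R=1/2$.*

At every terminal rate, a fixed peak rate below one at least doubles the leading offline redundancy. By monotonicity in $s$, Theorem 7.2 also shows that $K_d^*(s)/\log d\to\infty$ whenever $s=o(d)$.

## 8 Unequal channels and the order of reading

The finite examples in [11, Section 10] do not decide whether order matters under a streaming constraint. With unequal noise, order changes the leading term of the redundancy.

Fix $q$ classes of coordinates, with positive rational proportions $\alpha_i$ and crossovers $p_i\in[0,1/2)$. Let $d$ grow through values for which each $\alpha_id$ is an integer. For $\tau>0$, put

$$\beta_i=\tau(1-2p_i),\qquad \delta_i=\frac1{1+2^{\beta_i}},\qquad R_i=1-h_2(\delta_i).$$

Choose the unique $\tau$ with $\sum_i\alpha_iR_i=R$, and set $\mathcal R_\infty=\sum_i\alpha_i\big(p_i+(1-2p_i)\delta_i\big)$. Neither $\tau$ nor $\mathcal R_\infty$ depends on the order of the classes.

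**Theorem 8.1 (The last class sets the constant).** *Suppose the classes are read consecutively, ending with class $q$. With peak and terminal memory both $\lfloor Rd\rfloor$ bits, the optimal Bayes risk is*

$$\mathcal R_\infty+\frac{\log^2d}{4\tau d\,\log\frac1{1-R_q}}+O\Big(\frac{\log d\,\log\log d}d\Big),$$

*with an implied constant depending on the fixed parameters. Among such orders, the second term is minimized exactly when the last class has the smallest crossover.*

*Proof.* For a code of risk $\mathcal R$, redefine $K=\tau d(\mathcal R-\mathcal R_\infty)$. If $i(j)$ is the class of coordinate $j$, then

$$K=\sum_j\beta_{i(j)}\big(P(Y_j\ne C_j)-\delta_{i(j)}\big).$$

Let $Q$ use crossover $\delta_{i(j)}$ at coordinate $j$. Then $-\mathbb E\log Q(Y\mid C)=(1-R)d+K$, so (2) still holds.

For the lower bound, take $t\ge(1-\alpha_q)d$. The proof of Lemma 6.1 uses $Q$ only through (2) and its crossover on $(t,d]$. That lemma and Proposition 6.2 therefore hold with $(R_q,\delta_q,\beta_q)$ in place of $(R,\delta,\beta)$, and with $b$ unchanged. Run (20) at rate $R_q$ from $k_0=\alpha_qd$, with $s=0$. In the proof of Theorem 7.1, this starting point only multiplies $c_0$ by $\alpha_q$.

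For the upper bound, split each class $i<q$ into $O(1)$ blocks of length at most $R_q\alpha_qd$. Compress each by Lemma 4.1 at rate $R_i$. Its raw readings fit in the space reserved for class $q$, and together these blocks add $O(\log d)$ to $K$. Then apply Proposition 4.2 to class $q$, at rate $R_q$ with $s=0$.

Finally, $R_i$ is strictly larger for classes with smaller $p_i$. □

## 9 Interpretation, distinctness, and open questions

**Interpretation.** With $k$ readings left, a good code has only about $Rk+s$ bits available for new information. It must forget within every interval appreciably longer than that, and each such interval costs half a logarithm. The intervals shrink geometrically as the register fills, which produces the squared logarithm. Tree codes, repeated requantization and postponed decisions cannot improve the leading term.

**Distinctness.** The risk formula (1), the identity (2) and Lemma 4.1 are established facts. The contributions are the forgetting inequality, the available-memory bound, and the resulting Theorems 7.1, 7.2 and 8.1. They give the growth law and leading constant, at positive rate, for the separation exhibited at $d=3$ in [11].

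**Open questions.** The results are asymptotic and give no useful numerical bound for small $d$. They do not cover repeated readings or an order chosen from the data. The construction uses exhaustive nearest-word search, so it makes no claim about running time or code length. We do not know whether the error in (18) can be reduced to $O(\log d)$.
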